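# Interpolation Decides The Price Of Non-Crossing In Deep Lattice Quantile Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep lattice network (DLN) guarantees non-crossing quantiles by making every layer monotonic in the quantile level τ. We determine, up to polynomial factors, how much flexibility this guarantee costs. The answer depends on how the lattices are interpolated. With standard multilinear interpolation, depth collapses: whatever its parameters, a monotonic DLN of size S is within ε of a spline in τ with poly(S, log(1/ε)) coefficients. Some distributions therefore require exponentially larger models than an unconstrained network would. With simplex interpolation, any ReLU network, crossing or not, can be converted to a monotonic DLN with polylogarithmic overhead. Its expected pinball loss is then at most ε worse, on every distribution. Finally, we classify all finite sets of monotonic piecewise-linear gates by a geometric test that decides whether non-crossing has polynomial or exponential cost.

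## 1 Introduction

Label distributions often have repeated fine structure. For example, a clinic may record waiting times exactly for half of its patients and round them up for the rest. The inverse CDF of the recorded time is then a staircase. An ordinary deep network represents a staircase with N steps using O(log N) units, because it can reuse one step many times. We ask whether a network can keep such savings when its architecture forbids crossing quantiles.

### 1.1 Formal Definitions

The pinball loss is $L_\tau(y,\hat y)=\max(\tau(y-\hat y),(\tau-1)(y-\hat y))$. For a curve $h:[0,1]\to\mathbb R$, its *expected pinball loss* and its *crossing mass* are

$$\ell_y(h)=\int_0^1L_\tau(y,h(\tau))\,d\tau,\qquad \chi(h)=\iint_{v<w}(h(v)-h(w))_+\,dv\,dw .$$

The risk of a model $f(x,\tau)$ is $R(f)=E\,\ell_Y(f(X,\cdot))$. Its excess risk is $R(f)$ minus the risk of the true conditional inverse CDF.

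### 1.2 Does Non-Crossing Cost Flexibility?

Tagasovska & Lopez-Paz (2019) trained unconstrained networks with the expected pinball loss. Narayan et al. (2024) found that these networks often cross. They proposed τ-monotonic DLNs with multilinear interpolation, aiming to remove crossings while keeping the flexibility of a deep model.

Universal approximation does not tell us whether that aim is met, since a single piecewise-linear curve with 1/ε knots already approximates any bounded inverse CDF. The question is one of size. We give three answers.

- **Multilinear lattices lose the benefit of depth in τ.** They are polynomially equivalent to splines, with no assumption on depth, lattice dimension or parameter magnitudes.
- **Simplex lattices keep it.** They match the expected pinball loss of every ReLU network at polylogarithmic overhead.
- **For piecewise-linear gates there is an exact dichotomy.** A gate set keeps the benefit if and only if it has both a convex and a concave crease whose normals have entries of both signs.

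### 1.3 Paper Organization

Section 2 defines the models and reviews related work. Sections 3, 4 and 5 give the three answers in turn, and Section 6 lists open questions. All proofs are in the Appendix.

## 2 Networks That Cannot Cross

A *network* is a directed acyclic graph of gates, so skip connections are allowed. Its inputs are free features $x\in[0,1]^D$ and monotonic inputs $t\in[0,1]^k$. Unless stated otherwise, $k=1$ and $t=\tau$. A node is *active* if it is a monotonic input or can be reached from one. The network is *monotonic* if every active gate is nondecreasing in its active arguments.

A *lattice* stores values on a rectangular grid, clips its arguments to the grid's bounding box, and interpolates. A *calibrator* is a one-dimensional lattice. In a *multilinear DLN*, every active gate is affine or is a multilinearly interpolated lattice. Its *size* S is the number of wires between active nodes, plus the number of knots on each lattice axis, summed over all axes. Its *depth* $H\le S$ is the largest number of gates on an active path.

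This accounting favors the multilinear model. Table entries are free, and all weights, knots and tables may be arbitrary functions of x. The class contains the spline heads of Gasthaus et al. (2019), positive-weight networks with piecewise-linear activations, and DLNs placed on top of an arbitrary embedding of x.

*Simplex interpolation* splits each grid cell into simplices around its main diagonal and interpolates linearly on each. Gupta et al. (2016) use it as a faster alternative, with the same monotonicity constraints on the table. The $2\times2$ tables $(0,0,0,1)$ and $(0,1,1,1)$ then compute min and max. A *min–max network* is a monotonic network of affine gates and two-input min and max gates. Its signals are bounded, so after rescaling it is a simplex DLN.

For min–max networks and for unconstrained ReLU networks, size counts *all* wires. The *gain* Γ of a ReLU network is the sum, over paths from t to the output, of the product of the absolute weights. We write $\lambda=\log_2(2+\Gamma)$. For bounded weights, λ is at most a constant times the size.

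### 2.0.1 Related Work In Monotonic Networks

Universal approximation is known for several monotonic architectures (Sill, 1998; Daniels & Velikova, 2010; Runje & Shankaranarayana, 2023; Sartor et al., 2025). DLNs are due to You et al. (2017).

Mikulincer & Reichman (2022) prove a size gap for monotonic threshold networks that is exponential in a power of the number of monotonic inputs. They also use the fact that a monotonic unit switches only once along an increasing chain, which is the first step of our lower bounds. Bakaev et al. (2025) prove that positive-weight ReLU networks cannot approximate max, and point to the mixed-sign normal of its crease. Counting switches is not enough for multilinear lattices, because between switches they compute polynomials of exponential degree.

Our constructions borrow three ideas:

- Folding (Telgarsky, 2016).
- Hiding a non-monotonic computation under a large monotonic one (Berkowitz, 1982; Hrubeš, 2019; Kitouni et al., 2023).
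- Bit-by-bit simulation, in the spirit of Hrubeš & Pudlák (2018). Their circuits may use arbitrary monotonic functions as single gates, whereas ours may not.

### 2.0.2 Related Work In Removing Crossings

Sorting a quantile curve removes crossings and cannot increase its pinball loss (Chernozhukov et al., 2010; Fakoor et al., 2023), but it requires evaluating the whole curve. Monotonicity filters use far fewer evaluations (Ailon et al., 2008). The random-pivot filter in our proof is essentially that of Gergatsouli et al. (2020), who control the mean of the filtered function. We prove an exact identity for its pinball loss, by counting triples much as Ailon & Mohri (2008) do for QuickSort.

## 3 Multilinear DLNs Are Splines In τ

A *spline* here is a continuous piecewise polynomial.

**Theorem 1.** *Let f be a monotonic multilinear DLN of size $S\ge2$ and depth H. Fix x and $\varepsilon\in(0,1/2]$. There is a nondecreasing spline p with*

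$$O\big(S^2(H\log S+\log(1/\varepsilon))\big)\ \text{ pieces of degree }\ O(\log(1/\varepsilon))$$

*such that $\sup_\tau|f(x,\tau)-p(\tau)|\le\varepsilon\,(f(x,1)-f(x,0))$. On each piece, $\max p'\le2\min p'$. The implied constants are absolute.*

The monotonicity constraint causes this collapse. Without it, calibrators and affine layers already express every ReLU network. The converse of Theorem 1 also holds.

**Theorem 2.** *Every nondecreasing spline $[0,1]\to[0,1]$ with m pieces of degree at most d is uniformly within $\varepsilon\in(0,1/2]$ of a monotonic multilinear DLN of size $O(md^3\log(2d/\varepsilon))$. Only calibrators, $2\times2$ lattices and an affine output are needed.*

So for every bounded target, the smallest multilinear DLN and the smallest monotonic spline have polynomially related sizes, up to logarithms and a constant factor in accuracy.

### 3.1 Example 1: Partly Rounded Labels

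Let $N\ge4$ be a power of two and let V be uniform on $[0,1]$. By an independent fair coin, let Y equal either V or $\lceil NV\rceil/N$. The inverse CDF of Y is

$$q_N(\tau)=\sigma(N\tau)/N,\qquad \sigma(z)=z+\operatorname{dist}(z,\mathbb Z).$$

On each unit interval, σ rises with slope 2 over the first half and is flat over the second.

**Corollary 1.** *A min–max network of size $O(\log N)$ equals $q_N$. Every monotonic multilinear DLN with excess risk below $1/(6400N^2)$ has size $\Omega((N/\log N)^{1/3})$.*

### 3.2 Example 2: A Monotonic Feature

With a second monotonic input, a single kink is already expensive. Suppose the label is $Y=\max(u,V)$, where u is a known floor such as a minimum fare. The conditional inverse CDF is $\max(u,\tau)$, which is one simplex lattice.

**Corollary 2.** *As $\varepsilon\to0$, a multilinear DLN that is monotonic in both u and τ, and is uniformly within ε of $\max(u,\tau)$ on $[0,1]^2$, has size $\Omega(\varepsilon^{-1/3}/\log^2(1/\varepsilon))$.*

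## 4 Simplex DLNs Match Every ReLU Network

In this section g is an arbitrary ReLU network of size s and gain Γ, with values in $[0,1]$. We first suppose that g happens to compute a monotonic function, although its gates need not be monotonic.

**Theorem 3.** *Let $n\ge2$ and $M=2^n-2$. There is a min–max network f of size*

$$O\big(n^{k+1}(s+kn(\lambda+kn))\big)$$

*with the following property. For every x such that $g(x,\cdot)$ is nondecreasing on the grid $\{0,1/M,\dots,1\}^k$, we have $|f(x,\cdot)-g(x,\cdot)|\le1/M$ on that grid.*

Since f is monotonic and g is Γ-Lipschitz in t, the error off the grid is at most $(1+\Gamma)/M$. The overhead does not depend on the number of free features.

A trained network usually does cross. The next theorem allows this.

**Theorem 4.** *Let $k=1$, $\varepsilon\in(0,1/2]$ and $n=\lceil\log_2(1/\varepsilon)\rceil+4$. From g one can construct a random min–max network f of size $O(n^3(s+\lambda+n^2))$ such that, for every x and every label y,*

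$$\Big|\,E\,\ell_y(f(x,\cdot))-\ell_y(g(x,\cdot))+\tfrac12\chi(g(x,\cdot))\Big|\le\varepsilon .$$

*Hence for every distribution with $E|Y|<\infty$,*

$$E\,R(f)\le R(g)-\tfrac12E\,\chi(g(X,\cdot))+\varepsilon .$$

The construction does not use the distribution. Any risk bound for a bounded, unconstrained ReLU estimator therefore transfers, up to ε, to a simplex DLN that is monotonic in every layer.

## 5 Which Gates Suffice?

Let $\mathcal G$ be a finite set of nondecreasing continuous piecewise-linear functions, each defined on some $\mathbb R^r$ and having finitely many pieces. A $\mathcal G$-network is a monotonic network whose active gates are affine or belong to $\mathcal G$. Its inactive part is an arbitrary ReLU network, and its size counts wires.

A gate φ has a *crease* at $z_0$ if, near $z_0$,

$$\varphi(z)=\text{affine}(z)+\kappa\,\big(\nu^\top(z-z_0)\big)_+,\qquad\kappa\ne0,\ \nu\ne0 .$$

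The crease is *convex* if $\kappa>0$ and *concave* if $\kappa<0$. It is *mixed* if ν has both a positive and a negative entry. An increasing path can cross a mixed crease back and forth, but it can cross any other crease only once.

**Theorem 5.** *Exactly one of the following cases applies, with constants depending only on $\mathcal G$.*

*(a) $\mathcal G$ has both a convex mixed crease and a concave mixed crease. Then every min–max network of size S, with coefficients bounded by $B\ge2$, is uniformly within ε of a $\mathcal G$-network of size $O(S(S\log(SB)+\log(1/\varepsilon))^2)$. In particular, Theorem 4 holds for $\mathcal G$-networks with size polynomial in s, $\log(1/\varepsilon)$ and $\log B_g$, where $B_g\ge2$ bounds the coefficients of g.*

*(b) $\mathcal G$ lacks one of the two. Then for every $\mathcal G$-network f of size S and every x, one can cut $[0,1]$ into $O(S)$ intervals so that $f(x,\cdot)$ is convex on each, or concave on each. Excess risk below $1/(6400N^2)$ in Example 1 requires size $\Omega(N)$.*

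Case (a) includes simplex lattices and deep versions of Sill's min–max networks. Case (b) includes monotonic maxout networks. It also includes positive-weight networks with any piecewise-linear activations, even those that are universal approximators.

## 6 Conclusions And Some Open Questions

A network can guarantee non-crossing quantiles layer by layer and still keep the flexibility of an unconstrained deep model. For lattice networks, simplex interpolation achieves this and multilinear interpolation does not.

These results concern representation. They do not show that gradient descent finds the networks of Theorem 4, and they do not conflict with the good experimental performance of shallow multilinear DLNs.

The exact multilinear size for Example 1 lies between order $(N/\log N)^{1/3}$ and order N. The logarithmic factors in Theorem 4 may be improvable. Our classification does not cover smooth activations, or networks that combine multilinear lattices with only one kind of mixed crease.

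## A Appendix

### A.1 Proof of Theorem 1

The proof is a bounded-distortion argument of the kind used in one-dimensional dynamics.

**Step 1: Cut at the knots.** Every node is a continuous nondecreasing function of τ. For each knot, there is a time before which the corresponding argument is at most the knot and after which it is at least the knot. These times cut $[0,1]$ into at most $S+1$ intervals.

Fix one interval J. The box spanned by the initial and final arguments of a gate lies in a single closed grid cell, counting the outer cells created by clipping. So on that box the gate is one nondecreasing multi-affine polynomial.

**Step 2: Normalize.** Treat nodes that are constant on J as constants. If the output is constant, there is nothing to prove on J. Otherwise rescale J to $[0,1]$, and rescale every remaining node affinely so that it runs from 0 to 1.

All nodes start together and finish together. Each gate therefore becomes a nondecreasing multi-affine map $\varphi_v:[0,1]^r\to[0,1]$, with $r\le S$, $\varphi_v(\mathbf 0)=0$ and $\varphi_v(\mathbf 1)=1$. Its partial derivatives lie in $[0,1]$, whatever the original parameters were. Moreover, $\partial_i\varphi_v(w)$ is a nonnegative combination of products $\prod_{j\ne i}\xi_j$, where each $\xi_j$ is $w_j$ or $1-w_j$.

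**Step 3: Move away from the boundary.** Let $\delta=\varepsilon/(16S^H)$. Define perturbed nodes recursively by

$$z_v=(1-\delta)\,\varphi_v(\text{perturbed arguments})+\delta\tau ,$$

and call the perturbed output F. The errors at depth j satisfy $e_j\le Se_{j-1}+\delta$, so F is within $\varepsilon/16$ of the normalized output. Also $F(0)=0$, $F(1)=1$, and F is $S^H$-Lipschitz. Hence F varies by at most $\varepsilon/16$ on each of $[0,\delta]$ and $[1-\delta,1]$. On those two intervals we interpolate F linearly.

On $[\delta,1-\delta]$, the value $w_e$ carried by each wire e lies in $[\delta^2,1-\delta^2]$. So the continuous increasing function

$$\Phi(\tau)=\sum_e\log\frac{w_e(\tau)}{1-w_e(\tau)}$$

rises by at most $4S\log(1/\delta)$. Cut $[\delta,1-\delta]$ into $O(S\log(1/\delta))$ pieces, on each of which Φ rises by at most $a=1/25$. Summing over the intervals J gives the claimed number of pieces.

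**Step 4: A real estimate.** Fix a piece $[\tau_0,\tau_0+h]$. Let $\Delta_e$ be the rise of the eth term of Φ on it, so that $\sum_e\Delta_e\le a$. On the piece, $w_e$ and $1-w_e$ stay within a factor $\exp(\Delta_e)$ of their values at $\tau_0$.

Expand $z_v'$ by the chain rule. A path visits each gate at most once, so Step 2 gives the following fact.

(∗) The derivative $z_v'$ is a fixed nonnegative combination of products of factors $w_e$ or $1-w_e$. The wires in each product are distinct, and each enters v or a gate preceding v.

It follows that $z_v'(\tau)\ge \exp(-a)z_v'(\tau_0)>0$ on the piece. With $\mu_e=\min(w_e(\tau_0),1-w_e(\tau_0))$, we get

$$h\,w_e'(\tau_0)\le \exp(a)\big(w_e(\tau_0+h)-w_e(\tau_0)\big)\le \exp(a)(\exp(\Delta_e)-1)\mu_e\le2\Delta_e\mu_e. \tag{1}$$

**Step 5: A complex estimate.** Each $z_v$ is a polynomial. We claim that for complex ζ with $|\zeta-\tau_0|\le2h$,

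$$|z_v'(\zeta)/z_v'(\tau_0)-1|\le1/4. \tag{2}$$

This holds for the input node. Suppose it holds for all nodes preceding v. Then by (1), every wire appearing in (∗) satisfies

$$|w_e(\zeta)-w_e(\tau_0)|\le2h\cdot\tfrac54w_e'(\tau_0)\le5\Delta_e\mu_e .$$

So each product in (∗) changes by a relative amount of at most

$$\prod_e(1+5\Delta_e)-1\le\exp(1/5)-1<1/4 .$$

The products are positive at $\tau_0$ and their coefficients are nonnegative. This proves (2) for v.

**Step 6: Truncate.** By (2) and Cauchy's estimate,

$$F'(\tau_0+hu)=F'(\tau_0)\Big(1+\sum_{j\ge1}c_ju^j\Big),\qquad|c_j|\le2^{-j}/4 .$$

Let $d=\lceil\log_2(2/\varepsilon)\rceil$. Replace the tail $\sum_{j>d}c_ju^j$ by its average over $u\in[0,1]$, and integrate from $F(\tau_0)$. The resulting polynomial p has degree at most $d+1$ and agrees with F at both ends of the piece.

The ratio $p'/F'(\tau_0)$ lies in $[3/4,5/4]$, so $\max p'\le2\min p'$. Since $hF'(\tau_0)\le4/3$, we also have $|p-F|\le2^{-d}\le\varepsilon/2$. Undoing the normalization on each J gives a continuous spline with the stated error. ∎

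### A.2 Proof of Theorem 2

Rescale a nonconstant piece p to $[0,1]$. Markov's inequality for polynomials gives $|p'|\le d^2$. Let $r_j$ be the complex roots of $p'$, and let $\eta=\varepsilon/(2d^2)$. Cut $[0,1]$ at the points

$$\operatorname{Re}r_j\pm\eta(1+1/(2d))^i,\qquad i\ge0 .$$

This makes $O(d^2\log(2d/\varepsilon))$ intervals $[a,a+h]$.

If an interval lies within η of some $\operatorname{Re}r_j$, interpolate linearly on it. The error is at most $2\eta d^2=\varepsilon$.

Otherwise $h\le|a-r_j|/(2d)$ for every j, and

$$p'(a+hu)=p'(a)\prod_j\Big(1+\frac{hu}{a-r_j}\Big)=p'(a)\Big(1+\sum_{j\ge1}c_ju^j\Big),\qquad\sum_j|c_j|\le \exp(1/2)-1<1 .$$

So this derivative is a nonnegative combination of $1$, the $u^j$ and the $1-u^j$. Hence $p(a+hu)-p(a)$ is a nonnegative combination of powers of u and of the polynomials

$$(j+1)u-u^{j+1}=\sum_{i=1}^j\big[1-(1-u)(1-u^i)\big].$$

All of these are computed by $O(d)$ copies of the monotonic lattices $vw$ and $1-(1-v)(1-w)$.

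For each interval, a calibrator computes $u=(\tau-a)/h$ clipped to $[0,1]$. Add the increments over all intervals to the initial value of the spline. The result is exact at every cut, so errors do not accumulate. ∎

### A.3 Proofs for the Examples

**Lemma 1.** *On $[0,2^m]$, σ is computed by a min–max network of size $O(m+1)$. For an integer c and $h\in[0,1]$, its jth iterate satisfies $\sigma^{j}(c+h)=c+\min(2^jh,1)$.*

*Proof.* Let $d_j(z)=\operatorname{dist}(z,2^{j+1}\mathbb Z)$. Then $d_m=z$ and $d_j=\min(d_{j+1},2^{j+1}-d_{j+1})$. The signals $z_j^\pm=z\pm d_j$ therefore satisfy $z_m^+=2z$, $z_m^-=0$, and

$$z_j^+=\min(z_{j+1}^+,\ z_{j+1}^-+2^{j+1}),\qquad z_j^-=\max(z_{j+1}^-,\ z_{j+1}^+-2^{j+1}).$$

Finally, $\sigma=z_{-1}^+$. The formula for iterates follows from $\sigma(c+h)=c+\min(2h,1)$. ∎

**Lemma 2.** *Let p be continuous and nondecreasing on $[0,1]$. Suppose at most $N/4$ points cut $[0,1]$ into intervals such that p is convex on each, or concave on each, or satisfies $\max p'\le2\min p'$ on each. Then $\|p-q_N\|_1\ge1/(32N)$.*

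*Proof.* Let $w=1/(4N)$ and $e=p-q_N$. In the first and third cases, take a period $[i/N,(i+1)/N]$ with no interior cut. For τ in its first quarter,

$$p(\tau+3w)-p(\tau+2w)\ge\tfrac12\big(p(\tau+w)-p(\tau)\big).$$

The corresponding increments of $q_N$ are $0$ and $2w$. Therefore

$$e(\tau+3w)-e(\tau+2w)-\tfrac12e(\tau+w)+\tfrac12e(\tau)\ge w .$$

Integrating over τ shows that $\int|e|\ge w^2$ on the period.

In the concave case, use the $N-1$ windows shifted by half a period, and exchange the two increments. In every case at least $N/2$ windows have no interior cut, so $\|e\|_1\ge Nw^2/2$. ∎

**Proof of Corollary 1.** Lemma 1 gives the upper bound.

For the lower bound, clip f to $[0,1]$. This adds one calibrator, and increases neither the risk nor the distance to $q_N$. The CDF $F_Y$ grows at rate at least $1/2$ on $[0,1]$, so the excess risk is

$$\int_0^1\!\!\int_{q_N(\tau)}^{f(\tau)}(F_Y(z)-\tau)\,dz\,d\tau\ \ge\ \tfrac14\|f-q_N\|_2^2\ \ge\ \tfrac14\|f-q_N\|_1^2. \tag{3}$$

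Thus the hypothesis gives $\|f-q_N\|_1<1/(40N)$.

Apply Theorem 1 with $\varepsilon=1/(1000N)$. The resulting spline has $L^1$ distance less than $1/(32N)$ from $q_N$. By Lemma 2 it has more than $N/4$ pieces. Hence $S^2(H\log S+\log N)=\Omega(N)$, and $H\le S$ gives the result. ∎

**Proof of Corollary 2.** Suppose a DLN of size S approximates max within ε. Replacing each gate $\varphi(z)$ by $-\varphi(-z)$, and shifting the domain, gives one that approximates min.

Take $N=2^m$ and rescale both approximations to the domain $[-2N,3N]^2$. Substitute them into the $m+1$ rounds of Lemma 1, whose exact arguments lie in $[-N,2N]$. Min and max are 1-Lipschitz in the maximum norm, so each round adds error at most $5N\varepsilon$.

Choose the largest N with $5(m+1)\varepsilon\le1/(50N)$. Then N has order $1/(\varepsilon\log(1/\varepsilon))$, and all arguments stay in the domain. We obtain a multilinear DLN of size $O(S\log N)$ within $1/(50N)$ of $q_N$. The preceding proof gives $S\log N=\Omega((N/\log N)^{1/3})$, which implies the claim. ∎

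### A.4 Proof of Theorem 3

Here every constructed network is a min–max network, monotonic in all inputs except x. A *tag* is an integer $c\in\{0,\dots,2^m-1\}$. We write clip for clipping to $[0,1]$.

**Lemma 3.** *Let $P(x,c)\in[0,1]$ be a ReLU network of size s and gain Γ in c. Some network of size $O(s+(m+1)\log(2+\Gamma))$ equals $c+P(x,c)$ for every x and every tag c.*

*Proof.* Let $\Gamma_v$ be the gain of node v. We compute both signals $v^\pm=\Gamma_vc\pm v$. At the inputs these are $2c$, $0$ and $\pm x_i$.

For an affine node $v=w_0+\sum_iw_iv_i$, use

$$v^\pm=\pm w_0+\sum_i|w_i|\,v_i^{\pm\operatorname{sgn}w_i}.$$

For $v=\max(u,0)$, use $v^+=\max(u^+,\Gamma_uc)$ and $v^-=\min(u^-,\Gamma_uc)$.

Let $j=\lceil\log_2(2+\Gamma)\rceil$. Then $2^{-j}(P^++(2^j-\Gamma)c)=c+2^{-j}P$. Apply $\sigma^j$, using Lemma 1. ∎

Let $K=2^n$ and $\mathcal I=\{1,\dots,K-1\}$. We build two kinds of network by induction on j. In both, P is a given $[0,1]$-valued ReLU network, $i\in\mathcal I^j$, and the guarantee holds separately for each x and each tag c.

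**Test$_j$.** Given $P(x,c,i)$, build a network A with the following property. Whenever nondecreasing functions $b^\pm:\mathcal I^j\to\{0,1\}$ satisfy $b^-\le P(x,c,\cdot)\le b^+$,

$$c+b^-(i)\le A(x,c,i)\le c+b^+(i).$$

**Search$_j$.** Given $P(x,c,i,a)$ with $a\in\mathcal I$, build a network Z with the following property. Whenever nondecreasing functions $h^\pm:\mathcal I^j\to\{0,\dots,K-1\}$ satisfy $\mathbb 1[h^-(i)\ge a]\le P\le\mathbb 1[h^+(i)\ge a]$ for all i and a,

$$Kc+h^-(i)\le Z(x,c,i)\le Kc+h^+(i).$$

Lemma 3 provides Test$_0$.

*From Test$_j$ to Search$_j$.* For $d=0,\dots,n-1$, put

$$a_d(c')=\big(2(c'\bmod2^d)+1\big)2^{n-d-1}.$$

Let $A_d$ be the test network for $P(x,\lfloor c'/2^d\rfloor,i,a_d(c'))$, with tag $c'$. Define

$$c_0=c,\qquad c_{d+1}=c_d+A_d(x,c_d,i),\qquad Z=c_n .$$

The signals $c_d$ need not be integers, so we compare them with the integers $c_d^\pm=2^dc+\lfloor h^\pm(i)/2^{n-d}\rfloor$. If $c_d\le c_d^+$, then monotonicity of $A_d$ and its guarantee at the tag $c_d^+$ give

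$$c_{d+1}\le2c_d^++\mathbb 1[h^+(i)\ge a_d(c_d^+)]=c_{d+1}^+ .$$

The lower bound is symmetric. Hence $c_n^-\le Z\le c_n^+$, as required.

*From Search$_j$ to Test$_{j+1}$.* Given $P(x,c,i,u)$, build Z for $P(x,c,i,K-a)$. Put $h^\pm(i)=\sum_{u\in\mathcal I}b^\pm(i,u)$. By monotonicity,

$$b^\pm(i,u)=\mathbb 1[h^\pm(i)+u\ge K],$$

so $h^\pm$ satisfy the hypothesis of Search$_j$. Set

$$A=\sigma^n\big((Z+u+1)/K\big)-1 .$$

On multiples of $1/K$, $\sigma^n$ is the ceiling function. At $Z=Kc+h^\pm(i)$, this formula therefore equals $c+b^\pm(i,u)$. Monotonicity in Z gives the guarantee.

*The network f.* Apply Search$_k$ with $c=0$, $i=\mathbf 1+Mt$, and

$$P=\operatorname{clip}\big((K-1)g(x,t)-a+1\big).$$

When $g(x,\cdot)$ is nondecreasing on the grid, we may take $h^-=\lfloor(K-1)g\rfloor$ and $h^+=\lceil(K-1)g\rceil$. Then $f=Z/(K-1)$ is within $1/(K-1)$ of g on the grid.

*Size.* The recursion uses Lemma 3 a total of $n^{k+1}$ times, with tags of at most $(k+1)n$ bits. In each use, the arguments t and a of P are affine functions of the bits of the tag.

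Bit j of an integer c equals $(1+d_j(c)-d_j(c+1))/2$, with $d_j$ as in Lemma 1. So a ReLU network of size $O(kn)$ and gain $2^{O(kn)}$ decodes the tag. Each use of Lemma 3 thus costs $O(s+kn(\lambda+kn))$. There are also $O(n^k)$ ceilings, each of size $O(kn^2)$. ∎

### A.5 Proof of Theorem 4

To *pivot* a curve h on an interval I at a point $u\in I$, replace h by $\min(h,h(u))$ on the part of I left of u, and by $\max(h,h(u))$ on the rest of I.

**Lemma 4.** *Let $h:I\to[0,1]$ be measurable, and compute $\ell_y$ and χ by integrating over I only. Pivoting at a uniformly random point of I preserves $\ell_y(h)-\frac12\chi(h)$ in expectation.*

*Proof.* We have

$$L_\tau(y,h)-L_\tau(y,0)=\int_0^1\mathbb 1[h>z]\,(\mathbb 1[z>y]-\tau)\,dz,\qquad\chi(h)=\int_0^1\chi(\mathbb 1[h>z])\,dz .$$

Pivoting commutes with thresholding. So it suffices to treat a binary function b and the functional $\int_Ib(\tau)(\alpha-\tau)\,d\tau-\frac12\chi(b)$, where α is a constant.

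Call a pair $v<w$ an inversion if $b(v)=1$ and $b(w)=0$. Let $[110]$ be the measure of increasing triples in I on which b takes the values 1, 1, 0, and define other patterns likewise.

A pivot at a zero erases the ones to its left. A pivot at a one fills the zeros to its right. Integrated over the pivot, the change in the first term is therefore

$$\iint_{\text{inversions}}\big((\alpha-w)-(\alpha-v)\big)\,dv\,dw=-[110]-[100].$$

The new crossing mass, integrated over the pivot, is $[010]+[101]$. Counting inversions within triples gives

$$|I|\,\chi(b)=2[110]+2[100]+[010]+[101].$$

So the integrated change in $\frac12\chi$ is also $-[110]-[100]$, and the two changes cancel. ∎

*The filter.* Fix x and start from $h_0=g(x,\cdot)$ and the single cell $[0,1]$. Draw independent uniform variables $U_1,\dots,U_T$, shared by all x. In round d, pivot every current cell $[l,r]$ at $l+U_d(r-l)$ and split it there. Call the resulting curve $h_d$.

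By induction, on each cell $h_d$ is g clipped to a range $[\mathrm{lo},\mathrm{hi}]$, and these ranges tile $[0,1]$ in the order of the cells. Thus all crossings lie within cells. Lemma 4 and linearity of expectation give

$$E\big[\ell_y(h_T)-\tfrac12\chi(h_T)\big]=\ell_y(h_0)-\tfrac12\chi(h_0).$$

Let $\bar h$ be the nondecreasing step function equal to lo on each final cell, extended as a constant to the right of 1. The longest cell has length $W=\prod_d\max(U_d,1-U_d)$, and $EW=(3/4)^T$. Because the ranges tile $[0,1]$, we have $\|h_T-\bar h\|_1\le W$ and $\chi(h_T)\le W$. The pinball loss is 1-Lipschitz in the prediction, so

$$\big|E\,\ell_y(\bar h)-\ell_y(h_0)+\tfrac12\chi(h_0)\big|\le2(3/4)^T\le\varepsilon/2 \tag{4}$$

for some $T=O(n)$.

*A ReLU network for the filter.* Let $M=2^n-2$. There are fewer than $2^T$ pivots, and they do not depend on x. So some $\zeta\in[0,1/M)$ puts the whole shifted grid $\zeta+\mathbb Z/M$ at distance at least $\eta=2^{-T-1}/M$ from every pivot.

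Start with $l=\mathrm{lo}=0$ and $r=\mathrm{hi}=1$. For $d=1,\dots,T$, compute

$$u=l+U_d(r-l),\qquad v=\min(\max(g(x,u),\mathrm{lo}),\mathrm{hi}),\qquad\beta=\operatorname{clip}\big((\tau+\zeta-u)/\eta\big),$$

and then update

$$l\leftarrow\max(l,u+\beta-1),\qquad r\leftarrow\min(r,u+\beta),$$

$$\mathrm{lo}\leftarrow\max(\mathrm{lo},v+\beta-1),\qquad\mathrm{hi}\leftarrow\min(\mathrm{hi},v+\beta).$$

Output $G=\operatorname{clip}(\mathrm{lo})$. At grid points every β is 0 or 1, so $G(x,i/M)=\bar h(i/M+\zeta)$. This is nondecreasing in i for every x.

The network G has size $O(ns)$. The gains of l and r grow by a factor $O(1/\eta)$ per round, and each path passes through at most one copy of g. Hence $\lambda(G)=O(\lambda+n^2)$.

*Conclusion.* Apply Theorem 3 to G. This gives a min–max network f of size $O(n^3(s+\lambda+n^2))$. For $\tau\in[i/M,(i+1)/M]$, monotonicity gives

$$|f(x,\tau)-\bar h(\tau)|\le\bar h((i+2)/M)-\bar h(i/M)+1/M .$$

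Integrating, $\|f(x,\cdot)-\bar h\|_1\le3/M\le\varepsilon/2$. Combining this with (4) proves the theorem. ∎

### A.6 Proof of Theorem 5

**Case (a).** Take a convex mixed crease of φ at $z_0$, with $\nu_i>0>\nu_j$. For a and b in any prescribed bounded range, a small enough $\rho>0$ gives

$$\varphi\big(z_0+\rho(ae_i/\nu_i+be_j/|\nu_j|)\big)=\text{const}+\rho\big(\alpha a+\beta b+\kappa(a-b)_+\big).$$

Monotonicity forces $\alpha\ge0$ and $\beta\ge\kappa>0$. Add the same expression with a and b exchanged, and rescale. We obtain a $\mathcal G$-network of constant size that computes

$$\psi(a,b)=\tfrac{1+\gamma}2\max(a,b)+\tfrac{1-\gamma}2\min(a,b),\qquad\gamma=\frac{\kappa}{\alpha+\beta}\in(0,1].$$

We amplify this bias as in a majority vote. For odd J, form a row of $(J+1)/2$ copies of a followed by $(J+1)/2$ copies of b. Form each new row by applying ψ to adjacent entries of the previous row. After J rounds one entry remains, and we have used $O(J^2)$ gates.

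Every row is ordered in the same direction and lies between a and b. So each gate puts weight $(1+\gamma)/2$ on the side of the larger input. The final weight on the smaller input is therefore

$$\Pr\big(\operatorname{Binomial}(J,\tfrac{1-\gamma}2)>J/2\big)\le \exp(-\gamma^2J/2),$$

by Hoeffding's inequality. A concave mixed crease approximates min in the same way.

Now replace every active min and max gate of the given network by these approximations. Inactive ones are computed exactly by ReLU gates. Each approximation lies between its arguments, so all signals at the original nodes stay bounded by $(2SB)^S$. An error at one node is amplified by at most $(2SB)^S$. Thus $J=O(S\log(SB)+\log(1/\varepsilon))$ suffices.

The coefficients used in Sections A.4 and A.5 are at most exponential in a polynomial of s, n and $\log B_g$. This gives the last claim of (a).

**Case (b).** Suppose $\mathcal G$ has no concave mixed crease. The other possibility is symmetric.

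For each $\varphi\in\mathcal G$, choose finitely many hyperplanes such that φ is affine on each cell of their arrangement. Let $\mathcal H_\varphi$ be the subfamily whose normals are not mixed, and orient those normals to be nonnegative.

Inside an open cell of $\mathcal H_\varphi$, a generic segment meets the remaining hyperplanes one at a time. At each such point, φ is locally affine or has a mixed crease, which must be convex. So φ is convex on generic segments, and by continuity on the closure of the cell.

Fix x. The arguments of each gate are nondecreasing in τ, and so is their signed distance to each hyperplane of $\mathcal H_\varphi$. One cut per gate and hyperplane, $O(S)$ cuts in all, therefore keeps the arguments on one weak side of every such hyperplane. A nonempty intersection of one closed side of each hyperplane is a face of the arrangement, and so lies in the closure of a single cell.

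Between cuts, then, every gate acts as a nondecreasing convex function. By induction through the network, every node is convex in τ there.

Clipping the output to $[0,1]$ adds at most two cuts and does not increase the risk in Example 1. If there are at most $N/4$ cuts, Lemma 2 and (3) give excess risk at least $1/(4096N^2)$. Hence excess risk below $1/(6400N^2)$ forces $S=\Omega(N)$. ∎
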